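# The exact loss of cascaded logistic models on weakly correlated Ising populations

Claude

*Autonomous unpublished manuscript*

## Abstract

The cascaded logistic model has been proposed as a tractable substitute for the Ising model of binary spike patterns. The two agree for certain very sparse networks, and simulations suggest that they remain close for dense ones. We determine how close. For an Ising model with weak pairwise correlations in the paramagnetic phase, we give the Kullback–Leibler divergence to the best cascade, with an error per neuron that vanishes as the correlations weaken. Each neuron contributes the difference between the information that a Gaussian input and a binary input carry through a Gaussian channel, whose signal-to-noise ratio is read from the Cholesky factor of the correlation matrix. The couplings need not be sparse or random. For the Sherrington–Kirkpatrick model the formula holds at every temperature above the critical one, simultaneously for all orderings, and the cascade retains more than 96% of the multi-information. We also prove a guarantee at all temperatures: on arbitrary data with nondegenerate firing rates, a cascade in any order achieves a constant fraction of the likelihood gain of every Ising model with bounded coupling norm.

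## 1 Introduction

Correlations between pairs of neurons can be individually weak and still have a large joint effect on the distribution of spike words [2]. The Ising model describes this effect, but its normalizer is intractable for large populations. Park, Archer, Latimer and Pillow [1] therefore built their universal binary models on the cascaded logistic model, in which each neuron is a logistic regression on its predecessors. They proved that pentadiagonal Ising models are cascades, and observed close agreement for dense random couplings and for retinal data. This leaves open how much is lost by the substitution when every neuron interacts with every other.

The same model is known as the fully visible sigmoid belief network [3] and as the one-layer autoregressive network of statistical physics [4]. Analytic studies of autoregressive approximations include calculations for the Curie–Weiss model [5], architectures derived by the replica method [6], and rules for ordering the variables [7]. We know of no earlier formula for the loss of the cascade on a dense model with couplings of full rank.

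We obtain such a formula by computing two quantities: the likelihood of the best cascade and the entropy of the Ising model. The entropy turns out to be the log-determinant predicted by the adaptive TAP and small-correlation approximations [8, 9], which are closely related to mean-field inversion [10]. Related rigorous results cover orthogonally invariant random couplings at sufficiently high temperature [11], and locality of the free energy for couplings with bounded row sums and spectral width below one [12]. We assume a Poincaré inequality instead, which lets the result extend up to a spin glass transition.

The main step shows that logistic regression on any subset of neurons behaves as in a two-class Gaussian problem, provided the relevant correlations are weak. Chatterjee [13] proved a Gaussian mixture law for the full local field of the high-temperature Sherrington–Kirkpatrick model. Our proof uses the Hubbard–Stratonovich representation as in [14], the Helffer–Sjöstrand formula [15], and Stein kernels controlled by a spectral gap [16, 17, 18]. Truncating Langevin dynamics at a finite time is also used in [12].

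## 2 Models

### 2.1 Ising and cascaded logistic models

We code a spike word as $x\in\{-1,1\}^m$. An Ising model is

$$P(x)\propto\exp\big(b\cdot x+\tfrac12x^\top Jx\big),$$

where $J$ is symmetric with zero diagonal. A cascade is

$$Q(x)=\prod_{i=1}^m\frac{e^{x_i\lambda_i}}{2\cosh\lambda_i},$$

where $\lambda_i$ is an affine function of $x_1,\dots,x_{i-1}$.

For any distribution $P$, let $\pi$ be the independent Bernoulli model with the same marginals. The *multi-information* of $P$ and the *gain* of the best cascade are

$$I(P)=\mathrm{KL}(P\|\pi),\qquad G(P)=\sup_{Q\text{ cascade}}\mathrm E_P\log\frac Q\pi .$$

Thus $\inf_Q\mathrm{KL}(P\|Q)=I(P)-G(P)$. Logarithms are natural.

### 2.2 Pairwise statistics

Let $p_i=P(x_i=1)$, $\bar x_i=\mathrm Ex_i$, $v_i=\operatorname{Var}x_i$ and $\sigma_i=(x_i-\bar x_i)/\sqrt{v_i}$. Write $\Sigma$ for the covariance matrix, $R$ for the correlation matrix, and $V=\operatorname{diag}(v_i)$.

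Let $\ell_i$ be the least-squares linear predictor of $\sigma_i$ from $\sigma_1,\dots,\sigma_{i-1}$, and set

$$r_i^2=\mathrm E\ell_i^2,\qquad\gamma_i=\frac{r_i^2}{1-r_i^2}.$$

Gram–Schmidt orthogonalization gives the Cholesky factorization $R=LL^\top$, with $L_{ii}=\sqrt{1-r_i^2}$. We measure the off-diagonal entries of a matrix by

$$\eta(M)=\Big(\frac1m\sum_{i\ne j}M_{ij}^4\Big)^{1/4}.$$

Small $\eta(R)$ means that pairwise correlations are weak. Small $\eta(L)$ means that they remain weak after earlier neurons are regressed out. Entries of order $m^{-1/2}$ give $\eta=O(m^{-1/4})$, while allowing the multi-information to be of order $m$.

### 2.3 The paramagnetic phase

Let $\partial_if$ be half the difference between the values of $f$ at $x_i=1$ and $x_i=-1$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

For $K\ge1$, an Ising model is **$K$-regular** if $\|J\|\le K$, every $v_i\ge1/K$, and

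$$\operatorname{Var}f\le K\sum_i\mathrm E(\partial_if)^2\quad\text{for all }f.\tag{1}$$

Inequality (1) holds whenever Glauber dynamics, run at rate one per neuron, has spectral gap at least $1/K$.

The model $P$ is **$(K,\eta)$-paramagnetic** if a $C^1$ path $(P_s)_{0\le s\le1}$ of $K$-regular Ising models, all with the same firing probabilities, joins $\pi$ to $P$ and satisfies

$$\eta(R_s)\le\eta\ \text{ for all }s,\qquad\int_0^1\|\dot R_s\|_F\,ds\le K\sqrt m .$$

In words, the correlations can be switched on without crossing a phase transition. The first criterion below involves only firing rates and correlations.

**Proposition 1** (Sufficient conditions). *For each $\delta\in(0,1)$ there are $K,c>0$ with the following property. Let $P$ be an Ising model with all $v_i\ge\delta$.*

*(a) If $\|R-I\|\le c$, then $P$ is $(K,\eta(R))$-paramagnetic.*

*(b) Suppose $\lambda_{\max}(J)-\lambda_{\min}(J)\le1-\delta$. If the models with couplings $sJ$, $0\le s\le1$, and the firing probabilities of $P$ all have $\eta(R_s)\le\eta$, then $P$ is $(K,\eta)$-paramagnetic.*

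Proofs of the numbered results are in the appendices.

## 3 Relation between the two models

### 3.1 The exact loss

Let $\sigma$ be a standardized Bernoulli($p$) variable, let $Z$ be an independent standard normal, and put $Y=\sqrt\gamma\,\sigma+Z$. Denote the mutual information between $\sigma$ and $Y$ by $\iota_p(\gamma)$. A Gaussian input would carry $\frac12\log(1+\gamma)$, and the difference is

$$\Delta_p(\gamma)=\tfrac12\log(1+\gamma)-\iota_p(\gamma)=\mathrm{KL}\big(Y\,\|\,N(0,1+\gamma)\big).$$

**Theorem 1** (Likelihood of the best cascade). *For each $K$ there are $C,\theta>0$ such that every $K$-regular Ising model satisfies*

$$\Big|G(P)-\sum_i\iota_{p_i}(\gamma_i)\Big|\le Cm\big(\eta(R)+\eta(L)\big)^\theta .$$

*The same estimate holds for the gain of the explicit cascade*

$$\lambda_i^*=\operatorname{artanh}\bar x_i+\frac{\gamma_i\bar x_i}{v_i}+\frac{1+\gamma_i}{\sqrt{v_i}}\,\ell_i .\tag{2}$$

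One Cholesky factorization therefore gives an asymptotically optimal cascade. The next theorem is our main result.

**Theorem 2** (Divergence from the Ising model to the best cascade). *For each $K$ there are $C,\theta>0$ such that every $(K,\eta)$-paramagnetic Ising model satisfies*

$$\Big|\min_{Q\text{ cascade}}\mathrm{KL}(P\|Q)-\sum_i\Delta_{p_i}(\gamma_i)\Big|\le Cm\big(\eta+\eta(L)\big)^\theta .\tag{3}$$

Since $Y$ is not Gaussian when $\gamma>0$, the cascade loses a positive amount per neuron whenever a positive fraction of the $\gamma_i$ stay away from zero.

The formula also explains why this loss is hard to see in simulations. Put $\rho=\gamma/(1+\gamma)$. Bounding KL by the $\chi^2$ divergence and expanding in Hermite polynomials gives

$$\Delta_p(\gamma)\le\sum_{k\ge3}\frac{(\mathrm E\,\mathrm{He}_k(\sigma))^2}{k!}\,\rho^k .\tag{4}$$

We show in (13) that $I(P)$ is asymptotically $-\frac12\sum_i\log(1-r_i^2)$. So neuron $i$ contributes at least $r_i^2/2$ to the multi-information, but only $O(r_i^6)$ to the loss, and $O(r_i^8)$ if $p_i=1/2$.

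### 3.2 Arbitrary temperature and arbitrary data

Recorded populations need not follow an Ising model, and fitted models need not satisfy (1). A comparison up to constants survives without either assumption. We compare gains over the independent model, as Srebro [19] did for networks of bounded treewidth.

**Theorem 3** (The cascade retains a constant fraction). *The following hold for every ordering of the neurons.*

*(a) Let $P$ be any distribution with all $v_i\ge\delta>0$, and let $P'$ be an Ising model with arbitrary fields and $\|J\|\le B$. Then*

$$\mathrm E_P\log\frac{P'}{\pi}\le\frac{50(1+B)}{\delta^2}\,G(P).$$

*(b) Let $P$ be an Ising model with $b=0$ and all $J_{ij}\ge0$. Then $I(P)\le42\,G(P)$, whatever the graph and the coupling strengths.*

## 4 Examples

### 4.1 Dense Gaussian couplings

The Sherrington–Kirkpatrick model is a large-population, zero-field counterpart of the dense random models simulated in [1]. It has $b=0$ and independent $J_{ij}\sim N(0,\beta^2/m)$ for $i<j$. Its critical point is $\beta=1$.

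**Theorem 4** (Loss on the Sherrington–Kirkpatrick model). *Fix $0<\beta<1$, and let $\gamma(t)$ be the nonnegative root of $\gamma(1+\gamma-\beta^2)=\beta^2t$. Then, in probability and uniformly over all $m!$ orderings,*

$$\frac1m\min_{Q\text{ cascade}}\mathrm{KL}(P\|Q)\longrightarrow\int_0^1\Delta_{1/2}(\gamma(t))\,dt .$$

*The limit of $G(P)/I(P)$ lies strictly between $1-0.04\beta^2$ and $1$.*

Even an ordering chosen after seeing $J$ gives no advantage at leading order. The proof uses the known spectral gap for this model. That input is published for $\beta<1/4$ [20], and is taken from the preprints [21] for $\beta<1/2$ and [22] for $\beta<1$.

### 4.2 Deterministic couplings

Take two groups $x,x'$ of $N=4^k$ neurons, each indexed by $\mathbb F_2^{2k}$. Let $P\propto\exp(\beta x^\top Hx')$, where $\beta>0$ and $H_{ab}=(-1)^{a\cdot b}/\sqrt N$.

The model is invariant under exchange of the groups, and under $(x_a,x'_b)\mapsto((-1)^{c\cdot a}x_a,x'_{b+c})$ for every $c$. These symmetries force

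$$R=\begin{pmatrix}I&rH\\rH&I\end{pmatrix},\qquad L=\begin{pmatrix}I&0\\rH&\sqrt{1-r^2}\,I\end{pmatrix},\qquad r=\frac{\mathrm E\,x^\top Hx'}N .$$

Hence $\eta(R),\eta(L)\le N^{-1/4}$ at every temperature. For $\beta<1/2$, Proposition 1(b) and Theorem 2 give a loss of $N\Delta_{1/2}(r^2/(1-r^2))+o(N)$. Estimate (12) below shows that $r/(1-r^2)\to\beta$.

This example also shows that weak correlations alone do not imply (3). A bent function and its transform attain $x^\top Hx'=N$. Since the entropy is at most $2N\log2$, it follows that $r\ge1-2\log2/\beta$. For large fixed $\beta$, the sum in (3) then exceeds $2m\log2$, while the true loss is at most $m\log2$.

## 5 Conclusion

In the weakly correlated paramagnetic phase, the Ising model extracts as much information from its correlations as a Gaussian model would, and the cascade extracts what binary inputs can carry through the corresponding Gaussian channels. The difference is explicit and of third order in the explained variances. This accounts for the accuracy of the cascade in a regime far from the pentadiagonal one.

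The exact formula describes the loss per neuron, and we have not optimized the exponent $\theta$. It does not cover populations whose correlation matrix has a diverging eigenvalue. Theorem 3 allows such eigenvalues, with much larger constants.

## A Gaussian integration by parts

In Appendices A and B, $P$ is $K$-regular, and the constants $c,C>0$, including those in $O(\cdot)$, depend only on $K$. We write $|\cdot|$ and $|\cdot|_4$ for the $\ell^2$ and $\ell^4$ norms of vectors, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The local field $h_i=b_i+(Jx)_i$ satisfies $\mathrm E[x_i\mid x_{-i}]=\tanh h_i$.

**Lemma 1.** *We have $\|h_i\|_2\le C$ and $cI\preceq\Sigma\preceq KI$. Every affine function $\zeta$ of $x$ satisfies $\|\zeta\|_4\le C\|\zeta\|_2$.*

*Proof.* Inequality (1) gives $\Sigma\preceq KI$, so $\operatorname{Var}h_i\le K^3$. If $|\mathrm Eh_i|=t>0$, Chebyshev's inequality gives

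$$\frac1{2K}\le1-|\bar x_i|\le1-\tanh(t/2)+\frac{8K^3}{t^2}.$$

Hence $t\le C$ and $\|h_i\|_2\le C$.

Let $\psi_i$ be functions with $|\psi_i''|\le1$. Then $\partial_j\psi_i(h_i)$ differs from $J_{ij}\psi_i'(h_i)$ by at most $J_{ij}^2$. The symmetric matrix $(J_{ij}^2)$ has row sums, and hence norm, at most $\|J\|^2$. By (1),

$$\operatorname{Var}\Big(\sum_iw_i\psi_i(h_i)\Big)^{1/2}\le\sqrt K\,|w|\Big(\|J\|\max_i\|\psi_i'(h_i)\|_2+\|J\|^2\Big).\tag{5}$$

Put $z_i=x_i-\tanh h_i$. Conditioning on $x_{-i}$ shows that

$$\operatorname{Cov}(z_i,x_j)=\mathbf 1_{i=j}\,\mathrm E\operatorname{sech}^2h_i .\tag{6}$$

Thus $\operatorname{Cov}(w\cdot z,w\cdot x)\ge c|w|^2$, while $\operatorname{Var}(w\cdot z)\le C|w|^2$ by (5). Cauchy–Schwarz gives $\Sigma\succeq cI$.

Finally, for $f=w\cdot(x-\bar x)$ we have $\partial_j(f^2)=2w_j(f-w_jx_j)$. So (1) gives $\operatorname{Var}(f^2)\le C|w|^4\le C(\mathrm Ef^2)^2$. □

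**Lemma 2.** *There is $\theta=\theta(K)\in(0,1)$ with the following property. Let $u\in\mathbb R^m$ and $a=\Sigma u$. On an extension of the probability space there is a random vector $\tau$ such that, for all $f$ and all $w\in\mathbb R^m$,*

$$\operatorname{Cov}(u\cdot x,f(x))=\sum_j\mathrm E[\tau_j\,\partial_jf(x)],\tag{7}$$

$$\|w\cdot(\tau-a)\|_2\le C|w|\,|a|_4^\theta\,|a|^{1-\theta}.\tag{8}$$

*Proof.* We may assume $u\ne0$.

*Step 1: a continuous field.* Set $A=J+(K+1)I$, so that $I\preceq A\preceq(2K+1)I$. Let $\phi=b+Ax+A^{1/2}Z$, with $Z$ an independent standard Gaussian vector. The joint density of $(x,\phi)$ is proportional to

$$\exp\big(\phi\cdot x-\tfrac12(\phi-b)^\top A^{-1}(\phi-b)\big).$$

Given $\phi$, the $x_j$ are therefore independent with means $\tanh\phi_j$. The law $\nu\propto e^{-U}$ of $\phi$ has

$$\nabla^2U=A^{-1}-D,\qquad D=\operatorname{diag}(\operatorname{sech}^2\phi_j).$$

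In particular $\|\nabla^2U\|\le1$. Lemma 1 gives $\|\phi_j\|_2\le C$, so $\bar D=\mathrm ED\succeq cI$.

We check that $\nu$ satisfies a Poincaré inequality. For smooth $f$, let $F(x)=\mathrm E_Zf(b+Ax+A^{1/2}Z)$. Then $\partial_jF(x)$ is an average of $\mathrm E[(A\nabla f)_j(\phi+tAe_j)\mid x]$ over values $|t|\le2$. The likelihood ratio of this Gaussian shift has second moment $e^{t^2A_{jj}}\le C$. By Cauchy–Schwarz,

$$\sum_j(\partial_jF)^2\le C\,\mathrm E\big[|A\nabla f(\phi)|^2\mid x\big].$$

Apply (1) to $F$, and the Gaussian Poincaré inequality conditionally on $x$. This gives $\operatorname{Var}_\nu f\le K_1\mathrm E|\nabla f|^2$, with $K_1$ depending only on $K$.

*Step 2: construction of $\tau$.* Let $\mathcal L=-\nabla\cdot\nabla+\nabla U\cdot\nabla$ and $T_t=e^{-t\mathcal L}$. On vector fields in $L^2(\nu)$, let $\mathcal H=\mathcal L+A^{-1}-D$. These operators are self-adjoint, and $\nabla T_tf=e^{-t\mathcal H}\nabla f$.

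By the Poincaré inequality, the space $\mathcal G=\{\nabla f:f\in H^1(\nu)\}$ is closed, and $\|\nabla T_tf\|_2\le e^{-t/K_1}\|\nabla f\|_2$. So $\mathcal G$ is invariant under $\mathcal H$, and $\mathcal H\succeq1/K_1$ on $\mathcal G$. Integrating the time derivative of $\mathrm E[\psi\,T_tf]$ gives the Helffer–Sjöstrand formula

$$\operatorname{Cov}_\nu(f,\psi)=\mathrm E[\nabla\psi\cdot\mathcal H^{-1}\nabla f].$$

Let $u'=A^{-1}u$, regarded as a constant field in $\mathcal G$, and define

$$g=\mathcal H^{-1}u',\qquad\tau=Dg .$$

For $f$ on the cube, the function $\hat f(\phi)=\mathrm E[f(x)\mid\phi]$ has partial derivatives $D_{jj}\mathrm E[\partial_jf\mid\phi]$. Hence

$$\operatorname{Cov}(u\cdot x,f)=\operatorname{Cov}(u'\cdot\phi,\hat f)=\mathrm E[g\cdot\nabla\hat f],$$

which is (7). Taking $f=x_j$ shows that $\mathrm E\tau=a$.

*Step 3: an equation whose source involves only $a$.* Define

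$$\mathcal Mk=Dk-D\bar D^{-1}\mathrm E[Dk],\qquad\mathcal H'=\mathcal L+A^{-1}-\mathcal M .$$

The difference $\mathcal H'-\mathcal H$ is the map $k\mapsto D\bar D^{-1}\mathrm E[Dk]$. It is bounded, self-adjoint and nonnegative. Its range lies in $\mathcal G$, since $Dw=\nabla\sum_jw_j\tanh\phi_j$ for constant $w$. Thus $\mathcal G$ is invariant under $\mathcal H'$, and $\mathcal H'\succeq1/K_1$ there.

The operator $\mathcal M$ annihilates constants and produces fields of mean zero, so $\mathcal H'$ commutes with taking the mean. We have $\mathcal H'g=u'+D\bar D^{-1}a$. Put $\tilde g=g-\mathrm Eg$ and $g_0=(D-\bar D)\bar D^{-1}a$. Both lie in $\mathcal G$, and subtracting means gives $\mathcal H'\tilde g=g_0$. Therefore

$$\tilde g=\int_0^\infty e^{-t\mathcal H'}g_0\,dt,\qquad\tau-a=\mathcal M\tilde g+g_0 .\tag{9}$$

*Step 4: a bound for finite times.* Consider bounded $C^1$ fields $k$ with bounded derivative and mean zero. This class contains $g_0$ and is preserved by $T_t$, $A^{-1}$ and $\mathcal M$. With $\nabla k$ the Jacobian matrix, define

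$$N(k)=\big(\mathrm E\operatorname{tr}[(\nabla k\,\nabla k^\top)^2]\big)^{1/4}.$$

This is the $L^4$ norm of the Schatten 4-norm of $\nabla k$.

For $f$ of mean zero, the Poincaré inequality applied to $f$ and $f^2$ gives $\|f\|_4\le C\|\nabla f\|_4$. Also $\sum_j|\nabla k_j|^4\le\operatorname{tr}[(\nabla k\,\nabla k^\top)^2]$. These facts, and the Poincaré inequality for $w\cdot k$, give

$$(\mathrm E|k|_4^4)^{1/4}\le CN(k),\qquad\|w\cdot k\|_2\le C|w|N(k).\tag{10}$$

Write $\mathcal Mk=D(k-k^\circ)$, where $k^\circ=\bar D^{-1}\mathrm E[Dk]$. By (10), $|k^\circ|_4\le CN(k)$. The Jacobian is

$$\nabla(\mathcal Mk)=D\nabla k+\operatorname{diag}\big((\operatorname{sech}^2)'(\phi_j)\,(k_j-k_j^\circ)\big),$$

so $N(\mathcal Mk)\le CN(k)$. Also $N(A^{-1}k)\le N(k)$. The Jacobian of $g_0$ is diagonal, which gives $N(g_0)\le C|a|_4$.

Let $\phi_t$ be the Langevin diffusion with generator $-\mathcal L$. Since $\|\nabla^2U\|\le1$, its derivative with respect to the starting point has norm at most $e^t$. The chain rule, Jensen's inequality and stationarity give $N(T_tk)\le e^tN(k)$.

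Now expand $e^{-t\mathcal H'}$ in its Dyson series about $T_t$, with perturbation $\mathcal M-A^{-1}$. Applied to $g_0$, the series converges uniformly together with its first derivatives, and its $n$th term has $N$ at most $e^t(Ct)^nN(g_0)/n!$. Thus, for some $C_0=C_0(K)\ge1$,

$$N(e^{-t\mathcal H'}g_0)\le Ce^{C_0t}|a|_4 .$$

*Step 5: interpolation.* Step 3 also gives $\|e^{-t\mathcal H'}g_0\|_2\le Ce^{-t/K_1}|a|$. Split the integral in (9) at $t_0\ge0$. Use Step 4 and (10) before $t_0$, and the boundedness of $\mathcal M$ on $L^2$ after $t_0$. We obtain

$$\|w\cdot(\tau-a)\|_2\le C|w|\big(e^{C_0t_0}|a|_4+e^{-t_0/K_1}|a|\big).$$

Since $|a|_4\le|a|$, we can choose $t_0\ge0$ to make the two terms equal. This proves (8) with $\theta=1/(1+C_0K_1)$. □

**Lemma 3.** *Let $\xi=u\cdot(x-\bar x)$ have variance one and be uncorrelated with $x_i$, and put $\varepsilon=|\Sigma u|_4^\theta$. Let $q(z,\pm1)$ be smooth and $\omega$-Lipschitz in $z$. Let $Z$ be a standard normal independent of $x$. For every affine function $\zeta$ of $x$,*

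$$\mathrm E[q(\xi,x_i)\,\zeta]=\mathrm E[q(Z,x_i)\,\zeta^\circ]+O(\omega\varepsilon\|\zeta\|_2),$$

*where $\zeta^\circ=\mathrm E\zeta+\operatorname{Cov}(\sigma_i,\zeta)\,\sigma_i+\operatorname{Cov}(\xi,\zeta)\,Z$.*

*Proof.* Assume $\|\zeta\|_2=1$, and let $w$ be the coefficient vector of $\zeta$. By Lemma 1, $|u|$, $|w|$ and $|\Sigma u|$ are at most $C$. By (8), each of

$$\tau_j,\qquad u\cdot\tau-1,\qquad w\cdot\tau-\operatorname{Cov}(\xi,\zeta)$$

has $L^2$ norm at most $C\varepsilon$.

Put $\bar q(s)=\mathrm Eq(Z,s)$. Stein's equation $f_z-zf=q-\bar q$ has a solution with $|f|,|f_z|,|f_{zz}|\le2\omega$ [23, Lemma 2.4]. For $F=f(\xi,x_i)\zeta$, Taylor's theorem when $j\ne i$, and boundedness when $j=i$, give

$$|\partial_jF-u_jf_z\zeta-w_jf|\le C\omega(1+|\zeta|)(u_j^2+w_j^2+\mathbf 1_{j=i}).$$

Substituting in (7),

$$\mathrm E[\xi f\zeta]=\mathrm E[f_z\zeta]+\operatorname{Cov}(\xi,\zeta)\,\mathrm Ef+O(\omega\varepsilon).$$

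By Stein's equation this reads

$$\mathrm E[q(\xi,x_i)\zeta]=\mathrm E[\bar q(x_i)\zeta]-\operatorname{Cov}(\xi,\zeta)\,\mathrm Ef(\xi,x_i)+O(\omega\varepsilon).$$

Apply the case $\zeta=1$ of this identity with $f$ in place of $q$. It shows that $\mathrm Ef(\xi,x_i)=\mathrm Ef(Z,x_i)+O(\omega\varepsilon)$. Gaussian integration by parts gives $\mathrm Ef(Z,x_i)=-\mathrm E[Zq(Z,x_i)]$. Finally, $\bar q(x_i)$ is affine in $\sigma_i$, so in $\mathrm E[\bar q(x_i)\zeta]$ we may replace $\zeta$ by $\mathrm E\zeta+\operatorname{Cov}(\sigma_i,\zeta)\sigma_i$. □

## B Proof of theorems 1 and 2

Fix a neuron $i$ and a set $S$ not containing it. Let $\ell$ be the linear predictor of $\sigma_i$ from $(\sigma_j)_{j\in S}$. Define $r$, $\gamma$ and $\lambda^*$ from $\ell$ as in Section 2.2 and (2). Put

$$\kappa^4=\sum_{j\ne i}\big(R_{ij}^4+\operatorname{Cov}(\sigma_i-\ell,\sigma_j)^4\big),\qquad\mathcal E(\lambda)=\mathrm E[\log(2\cosh\lambda)-x_i\lambda].$$

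We write $\mathsf H$ for Shannon entropy.

**Lemma 4.** *Both $\mathcal E(\lambda^*)$ and the minimum of $\mathcal E$ over affine functions of $x_S$ equal $\mathsf H(x_i)-\iota_{p_i}(\gamma)+O(\kappa^\theta)$. If $S$ contains every neuron other than $i$, then $\|h_i-\lambda^*\|_2\le C\kappa^\theta$.*

*Proof.* The minimizer exists and is unique, because $P$ has full support. If $r=0$, the constant $\lambda^*$ satisfies the first-order conditions and the claims hold exactly. Suppose $r>0$. Lemma 1 gives $1-r^2\ge c$, and hence $\|\lambda^*\|_2\le C$. Set

$$\xi=\frac{\ell-r^2\sigma_i}{r\sqrt{1-r^2}}=\frac{(1-r^2)\sigma_i-(\sigma_i-\ell)}{r\sqrt{1-r^2}} .$$

This statistic has variance one and is uncorrelated with $x_i$. The second expression shows that Lemma 3 applies with $\varepsilon\le C(\kappa/r)^\theta$. Moreover,

$$\lambda^*=\Lambda(\sqrt\gamma\,\sigma_i+\xi),\qquad\Lambda(y)=\operatorname{artanh}\bar x_i+\frac{\gamma\bar x_i}{v_i}+\sqrt{\frac{\gamma}{v_i}}\;y .$$

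In the channel $Y=\sqrt\gamma\,\sigma_i+Z$, Bayes' rule gives $\mathrm E[x_i\mid Y]=\tanh\Lambda(Y)$.

As functions of $\xi$, both $\log(2\cosh\lambda^*)-x_i\lambda^*$ and $x_i-\tanh\lambda^*$ are $Cr$-Lipschitz. For either one, the error in Lemma 3 is at most $Cr^{1-\theta}\kappa^\theta\|\zeta\|_2\le C\kappa^\theta\|\zeta\|_2$. The first function, with $\zeta=1$, gives

$$\mathcal E(\lambda^*)=\mathsf H(x_i\mid Y)+O(\kappa^\theta)=\mathsf H(x_i)-\iota_{p_i}(\gamma)+O(\kappa^\theta).$$

Now let $\zeta$ be affine in $x_S$, and put $\alpha=\operatorname{Cov}(\sigma_i,\zeta)=\operatorname{Cov}(\ell,\zeta)$. Then $\operatorname{Cov}(\xi,\zeta)=\alpha/\sqrt\gamma$, so $\zeta^\circ=\mathrm E\zeta+\alpha Y/\sqrt\gamma$. This is a function of $Y$, and is therefore orthogonal to $x_i-\tanh\Lambda(Y)$. Lemma 3 gives

$$|\mathrm E[(x_i-\tanh\lambda^*)\zeta]|\le C_1\kappa^\theta\|\zeta\|_2 .\tag{11}$$

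Thus $\lambda^*$ is nearly stationary in every direction.

For $\|\zeta\|_2=1$ and $0\le t\le1$,

$$\frac{d^2}{dt^2}\mathcal E(\lambda^*+t\zeta)=\mathrm E[\zeta^2\operatorname{sech}^2(\lambda^*+t\zeta)]\ge c_1 .$$

Indeed, the fourth moment bound of Lemma 1, Cauchy–Schwarz and Chebyshev's inequality show that at least half of $\mathrm E\zeta^2$ comes from the event $|\lambda^*+t\zeta|\le C$.

Put $d=C_1\kappa^\theta$. If $d<c_1$, convexity and (11) place the minimizer within $L^2$ distance $d/c_1$ of $\lambda^*$, and the minimum within $d$ of $\mathcal E(\lambda^*)$. When $S$ contains all other neurons, the minimizer is $h_i$. If $d\ge c_1$, the remaining claims hold because $\mathcal E\ge0$ and both $\mathcal E(\lambda^*)$ and $\|h_i-\lambda^*\|_2$ are at most $C$. □

*Proof of Theorem 1.* The cascade likelihood is optimized separately for each neuron. Apply Lemma 4 with $S=\{1,\dots,i-1\}$. Here $\operatorname{Cov}(\sigma_i-\ell_i,\sigma_j)=L_{ii}L_{ji}$, so

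$$\frac1m\sum_i\kappa_i^4\le\eta(R)^4+\eta(L)^4 .$$

Summing over $i$ and using Jensen's inequality proves both assertions. □

*Proof of Theorem 2.* Take $S$ to contain every neuron other than $i$. Then $\kappa^4=\sum_{j\ne i}R_{ij}^4$. By the formula for regression coefficients in terms of the inverse covariance, the coefficient of $x_j$ in $\lambda^*$ is $-(\Sigma^{-1})_{ij}$. Lemmas 1 and 4 and Jensen's inequality therefore give, for every $K$-regular model,

$$\sum_{i\ne j}\big(J_{ij}+(\Sigma^{-1})_{ij}\big)^2\le Cm\,\eta(R)^{2\theta}.\tag{12}$$

Along the paramagnetic path the means and variances are fixed, so

$$\frac d{ds}I(P_s)=\sum_x\dot P_s(x)\log P_s(x)=\frac12\sum_{i\ne j}J_{ij}\dot\Sigma_{ij},$$

$$\frac d{ds}\,\frac12\log\det R_s=\frac12\sum_{i\ne j}(\Sigma^{-1})_{ij}\dot\Sigma_{ij}.$$

By (12), the sum of these derivatives is at most $C\sqrt m\,\eta^\theta\|\dot R_s\|_F$ in absolute value. Both functions vanish at $s=0$. Integrating,

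$$I(P)=-\frac12\log\det R+O(m\eta^\theta)=\frac12\sum_i\log(1+\gamma_i)+O(m\eta^\theta).\tag{13}$$

Subtracting the estimate of Theorem 1 gives (3). □

## C Proof of proposition 1

We use the theorem of [20]: if $\lambda_{\max}(J)-\lambda_{\min}(J)\le1-\delta$, then (1) holds with constant $1/\delta$ for all fields.

(a) First consider any Ising model with $\|J\|=\epsilon\le1/4$. Then (1) holds with constant 2, so $\|\Sigma\|\le2$ and $\operatorname{Var}h_i\le2\epsilon^2$. Let $\psi_i$ be $\tanh$ minus its tangent line at $\mathrm Eh_i$. Then $\|\psi_i'(h_i)\|_2=O(\epsilon)$. Equations (5) and (6) give, in operator norm and with absolute constants,

$$\Sigma=\operatorname{diag}(\mathrm E\operatorname{sech}^2h_i)+\operatorname{diag}(\operatorname{sech}^2\mathrm Eh_i)\,J\Sigma+O(\epsilon^2).$$

The first diagonal matrix is $V+O(\epsilon^2)$, because $\mathrm E\operatorname{sech}^2h_i=v_i-\operatorname{Var}\tanh h_i$. The second is $V+O(\epsilon)$. Hence $\Sigma=V+VJV+O(\epsilon^2)$, and if all $v_i\ge\delta$,

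$$\|R-I\|\ge\|\Sigma-V\|\ge\delta^2\epsilon-C\epsilon^2 .$$

Choose $\epsilon_0=\min(1/4,\delta^2/(2C))$ and $c=\delta^2\epsilon_0/4$. No such model with $\|J\|=\epsilon_0$ has $\|R-I\|\le c$.

Let $P_s$ be the Ising model with the same first and second moments as $sP+(1-s)\pi$. This mixture has full support, so $P_s$ exists and depends smoothly on $s$. Its correlation matrix is $I+s(R-I)$. The norm $\|J_s\|$ starts at zero and never equals $\epsilon_0$, so it stays below $1/4$. The path is therefore regular, has $\eta(R_s)\le\eta(R)$, and has length $\|R-I\|_F\le\sqrt m$.

(b) For fixed couplings, the map from fields to means is a diffeomorphism onto $(-1,1)^m$, so the stated path exists and is smooth. Its models are $K_0$-regular with $K_0=1/\delta$. Put $y=x-\bar x$. For symmetric $M$ with zero diagonal, (1) gives

$$\operatorname{Var}(y^\top My)\le4K_0\,\mathrm E|My|^2\le4K_0^2\|M\|_F^2 .$$

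The score $\frac d{ds}\log P_s$ is $\frac12y^\top Jy$ plus an affine function. It is orthogonal to all affine functions because the means are fixed. Its $L^2$ norm is thus at most $K_0\|J\|_F$. Taking its covariance with $y^\top\dot\Sigma y$ gives $\|\dot\Sigma\|_F\le2K_0^2\|J\|_F\le2K_0^2\sqrt m$. Since $\|\dot R\|_F\le K_0\|\dot\Sigma\|_F$, the length is bounded as required. □

## D Proof of theorem 3

Put $W=L-I$. The second derivative of $\log\cosh$ is at most one. So the choice $\lambda_i=\operatorname{artanh}\bar x_i+\sqrt{v_i}\,\ell_i$ gains at least $v_ir_i^2/2$ at neuron $i$. The rows of $L$ have unit length, and hence

$$\|W\|_F^2=2\sum_i(1-L_{ii})\le2\sum_ir_i^2\le\frac4\delta\,G(P).\tag{14}$$

(a) Let $M=V^{1/2}JV^{1/2}$, so $\|M\|\le B$. For some vector $b'$ and number $\Psi$,

$$\log\frac{P'}\pi=\tfrac12\sigma^\top M\sigma+b'\cdot\sigma-\Psi .$$

We have $R-I=W+W^\top+WW^\top$, where $W$ is lower triangular. Since $M$ is symmetric with zero diagonal,

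$$\mathrm E_P\log\frac{P'}\pi\le\frac{\|M\|_F\|W\|_F}{\sqrt2}+\frac B2\|W\|_F^2-\Psi .\tag{15}$$

We bound $\Psi$ from below with a trial distribution. A random split shows that the neurons can be partitioned into sets $S,T$ with $\sum_{i\in T,j\in S}M_{ij}^2\ge\|M\|_F^2/4$. For $i\in T$ let $U_i=\sum_{j\in S}M_{ij}\sigma_j$. Expectations below are under $\pi$ unless marked otherwise. Since $|\sigma_j|\le2/\sqrt\delta$, we have $\mathrm EU_i^4\le(4/\delta)(\mathrm EU_i^2)^2$. Also $\mathrm EU_i^2\le B^2$.

Let $\tilde U_i$ be $U_i$ clipped to $[-k,k]$, where $k=(1+B)\sqrt{2/\delta}$. Pointwise, $U_i\tilde U_i\ge U_i^2-U_i^4/(4k^2)$, so $\mathrm E[U_i\tilde U_i]\ge\frac12\mathrm EU_i^2$. Set

$$t=\frac{\delta}{6(1+B)},\qquad\alpha_i=t(\tilde U_i-\mathrm E\tilde U_i),\qquad\mu=\pi\prod_{i\in T}(1+\sigma_i\alpha_i).$$

Since $|\sigma_i\alpha_i|\le4\sqrt2/6<1$, this is a probability distribution, and it has the same means as $\pi$. Bounding each conditional divergence by $\chi^2$ gives $\mathrm{KL}(\mu\|\pi)\le\sum_i\mathrm E\alpha_i^2$. From $\mathrm{KL}(\mu\|P')\ge0$ we obtain

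$$\Psi\ge\tfrac12\mathrm E_\mu\sigma^\top M\sigma-\mathrm{KL}(\mu\|\pi)\ge\sum_{i\in T}\Big(\mathrm E[\alpha_iU_i]-\big(1+\tfrac B2\big)\mathrm E\alpha_i^2\Big)\ge\frac t4\sum_{i\in T}\mathrm EU_i^2\ge\frac t{16}\|M\|_F^2 .$$

Maximizing the right side of (15) over $\|M\|_F$ now gives the bound

$$\Big(\frac2t+\frac B2\Big)\|W\|_F^2\le\frac{25(1+B)}{2\delta}\|W\|_F^2 .$$

Apply (14).

(b) Here $\sigma=x$ and $\delta=1$. Put $s_i=\mathrm Eh_i^2$, and omit isolated neurons, for which $s_i=0$. For a zero-field ferromagnet, all correlations are nonnegative [24] and all fourth joint cumulants are nonpositive [25]. Writing $J_i$ for row $i$ of $J$, we get $s_i\ge|J_i|^2$ and $\mathrm Eh_i^4\le3s_i^2$.

Let $c_i=\mathrm E[x_ih_i]/\sqrt{s_i}$. Hölder's inequality and $h^2/\tanh^2h\le1+h^2$ give

$$s_i^3\le(\mathrm E[h_i\tanh h_i])^2\;\mathrm E\frac{h_i^4}{\tanh^2h_i}\le c_i^2s_i(s_i+3s_i^2).$$

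Thus $c_i^2\ge s_i/(1+3s_i)$. The mutual information between $x_i$ and $x_{-i}$ is

$$\mathrm E[h_i\tanh h_i-\log\cosh h_i]\le\min(s_i/2,\log2)\le(\tfrac12+3\log2)\,c_i^2 .$$

By the chain rule, $I(P)$ is at most the sum of these quantities.

The vector $w=J_i/\sqrt{s_i}$ has $w_i=0$, $|w|\le1$ and $|L^\top w|=1$. Since $R-I=LW^\top+W$,

$$c_i=w^\top(R-I)e_i\le|W^\top e_i|+|We_i| .$$

By (14), $\sum_ic_i^2\le4\|W\|_F^2\le16\,G(P)$. Finally, $16(\frac12+3\log2)<42$. □

## E Proof of theorem 4

Fix $\beta<1$ and put $\Theta=(1+\beta^2)I-J$. Besides the semicircle law and $\|J\|\to2\beta$, we use three known results.

1. With probability tending to one, the Glauber spectral gap is at least a positive constant depending on $\beta$ [22]. Hence $P$ is $K(\beta)$-regular with probability tending to one.
2. Averaged over $J$, $\|\Theta R-I\|_F^2$ is at most $C(\beta)$ [26, Theorem 1.3].
3. In probability, $m^{-1}\log\big(2^{-m}\sum_xe^{x^\top Jx/2}\big)\to\beta^2/4$ for every $\beta<1$ [27].

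By convexity in $\beta$, the third result gives $m^{-1}\mathrm E_P[\frac12x^\top Jx]\to\beta^2/2$. Therefore $I(P)/m\to\beta^2/4$.

*Reduction to a resolvent.* Let $f(z)=1/(1+\beta^2-\tilde z)$, where $\tilde z$ is $z$ clipped at $\pm(2\beta+(1-\beta)^2/2)$. With probability tending to one, $\tilde R=f(J)$ equals $\Theta^{-1}$. By the second result, $\|R-\tilde R\|_F$ is bounded in probability.

The map $J\mapsto f(J)$ is Lipschitz in Frobenius norm, because $f$ is Lipschitz. So is the Cholesky map on the convex set of symmetric matrices with spectrum in a fixed compact subinterval of $(0,\infty)$. Indeed, $L^{-1}dL$ is the lower triangular part of $L^{-1}(dR)L^{-\top}$, with the diagonal halved. By Lemma 1, $R$ lies in such a set with probability tending to one. The Cholesky factors of $R$ and $\tilde R$ therefore differ by a quantity bounded in probability in Frobenius norm, uniformly over orderings.

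*One ordering.* Let $d(t)=1/(1+\gamma(t))$. For an ordering $o$, let $X_o$ be the entrywise $\ell^4$ distance between the Cholesky factor $\tilde L$ of $\tilde R$ in that ordering and $\operatorname{diag}(\sqrt{d(i/m)})$.

Take the natural ordering and $i=\lceil tm\rceil$, with $0<t<1$. Let $\Theta_{>i}$ be the block of $\Theta$ on indices above $i$, and let $u=(J_{ji})_{j>i}$. When $\tilde R=\Theta^{-1}$, Schur's formula gives

$$\tilde L_{ii}^{-2}=1+\beta^2-u^\top\Theta_{>i}^{-1}u,\qquad(\tilde L_{ji})_{j>i}=\tilde L_{ii}\,\Theta_{>i}^{-1}u .$$

The Gaussian vector $u$ is independent of $\Theta_{>i}$, whose inverse is bounded with probability tending to one. Given such a block, the entries of $\Theta_{>i}^{-1}u$ are Gaussian with variance $O(1/m)$. The sum of their fourth powers therefore tends to zero in probability. The quadratic form concentrates around $(\beta^2/m)\operatorname{tr}\Theta_{>i}^{-1}$.

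By the semicircle law, $(m-i)^{-1}\operatorname{tr}\Theta_{>i}^{-1}$ converges to the smaller root of $1/d=1+\beta^2-\beta^2(1-t)d$, which is $d(t)$. Hence $\tilde L_{ii}^2\to d(t)$. Each column contributes a bounded amount to $X_o^4$, so dominated convergence gives $X_o^4/m\to0$ in mean. The same estimate of off-diagonal entries at $i=1$, together with exchangeability, gives $\eta(\tilde R)\to0$ in probability.

*All orderings.* The $X_o$ have a common distribution, whose median is $o(m^{1/4})$. Each is a $Cm^{-1/2}$-Lipschitz function of the independent standard normals that define $J$. By Gaussian concentration, for fixed $\epsilon>0$ and large $m$,

$$\Pr\big(\max_oX_o>\epsilon m^{1/4}\big)\le m!\,e^{-c\epsilon^2m^{3/2}}\longrightarrow0 .$$

So, uniformly over orderings, $\eta(R)$ and $\eta(L)$ tend to zero, and so does $m^{-1}\sum_i|L_{ii}-\sqrt{d(i/m)}|$. Theorem 1 now gives

$$\frac{G(P)}m\longrightarrow\int_0^1\iota_{1/2}(\gamma(t))\,dt$$

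uniformly over orderings.

As $t$ runs from $0$ to $1$, $\gamma$ runs from $0$ to $\beta^2$, and $1-t=(1+\gamma)(\beta^2-\gamma)/\beta^2$. Integration by parts yields

$$\int_0^1\tfrac12\log(1+\gamma(t))\,dt=\frac12\int_0^{\beta^2}\frac{\beta^2-\gamma}{\beta^2}\,d\gamma=\frac{\beta^2}4 .$$

Subtracting the limit of $G(P)/m$ from that of $I(P)/m$ proves the stated formula. The limit is positive because $\gamma(t)>0$ for $t>0$.

*The numerical bound.* For $p=1/2$, the series in (4) starts at $k=4$. By Mehler's formula its value at $\rho=1/2$ is

$$\frac2{\sqrt3}\,e^{-1/3}\cosh\frac23-1<0.0182 .$$

For $\gamma\le1$ we have $2\rho\le\sqrt\gamma\le1$, so $\Delta_{1/2}(\gamma)\le0.0182\,(2\rho)^4\le0.0182\,\gamma^2$. Since $\gamma(t)\le\beta^2$, we have $1+\gamma-\beta^2\ge\gamma/\beta^2$, and hence $\gamma(t)^2\le\beta^4t$. The limiting loss per neuron is thus at most $0.0091\beta^4$, which is less than the fraction $0.04\beta^2$ of $\beta^2/4$. □
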